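\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{seclemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\dlimarrow}{\stackrel{d}{\longrightarrow}}
\let\emptyset\varnothing

\title{\sc A Short Proof of the Convergence Rate for Cluster-Randomized Trials with Cross-Cluster Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

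\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{leung2025} studies two-stage trials with $k$ clusters in which bounded outcomes respond to treatments beyond distance $s$ by at most a multiple of $s^{-\gamma}$. For ball-like clusters of comparable size in an Ahlfors-regular space of dimension $d$, and under an overlap condition, he shows that a H\'ajek estimator with exclusion radius $r$ has error of order $r^{-\gamma}+k^{-1/2}$. We give a short, self-contained proof. It replaces each outcome by a local proxy whose weighted mean is exactly the target, and then needs only a three-term identity and a count of dependent pairs. The bound holds in root mean square, and his boundary condition, his restriction on $k$, and his requirement $\gamma>d$ are not used. The same count proves his central limit theorem, under his growth and nondegeneracy conditions, for all $\gamma>d/2$. We also derive his guarantee for $k$-medoid clusters from a single swap.
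\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}\label{sintro}
%----------------------------------------------------------------------

When the clusters of a randomized trial are drawn on a continuously populated map, treatments in one cluster can affect outcomes in the next. \citet{leung2025} addresses this by keeping a unit only if all clusters within distance $r_n$ of it fall in the same arm, and reweighting the units that remain. His main result, Theorem 2 of that paper, bounds the error of this estimator by a multiple of $r_n^{-\gamma}+k_n^{-1/2}$, where $k_n$ is the number of clusters and $\gamma$ is the exponent at which interference decays. His rule for choosing the number of clusters comes from balancing these two terms. Part of the difficulty of the theorem is that treatment is also randomized inside clusters.

\begin{example}[Partial saturation]\label{esat}
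  In the cash transfer trial of \citet{egger2022}, the two arms treat two thirds and one third of the villages in a cluster. Even if we know that a village is treated and that all nearby clusters are in the first arm, its neighbors' treatments remain random. Its outcome therefore need not be close to any fixed potential outcome.
\end{example}

This paper gives a short proof of the theorem. We keep the treatments within distance $r_n$ of a unit and average its outcome over fresh treatments for everyone else, drawn from the {\em counterfactual} design that defines the estimand. The resulting proxy is local and is always within a multiple of $r_n^{-\gamma}$ of the outcome. After weighting, it is exactly unbiased. The rate then follows from the identity \eqref{key} below. No covariance between distant outcomes has to be estimated, because distant proxies are independent.

We retain Leung's assumptions of bounded outcomes, regular volume growth, independent two-stage randomization, ball-like clusters, and overlap. We do not need his condition on the sizes of neighborhood boundaries or his upper bound on $k_n$, and we allow any $\gamma>0$ where he requires $\gamma$ to exceed the dimension $d$.

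Two companion results also have short proofs, though neither is needed for the rate. Using the proxies at dyadic radii, we obtain his central limit theorem (his Theorem 4), under his conditions on $k_n$ and the variance, for $\gamma>d/2$. Its undersmoothed version holds for every $\gamma>0$. We also reprove that $k$-medoids produces ball-like clusters (his Theorem 1). We do not treat his results on difference in means or variance estimation. No result from the literature is used beyond textbook probability.

The idea of charging all long-range dependence to the bias term is not ours. \citet{faridani2026linear} use it to extend the rate of \citet{leung2022} for the global average treatment effect to every $\gamma>0$. In a different design, \citet[Theorem 1]{faridani2026spatial} use an almost sure bound to compare their estimator with an infeasible unbiased one. In both settings, the outcome of a retained unit or site is close to its target potential outcome. This fails in Example \ref{esat}, and our proxy supplies the missing object of comparison. \citet{he2026} characterize the unbiased weights in two-stage trials when outcomes depend only on a known neighborhood. Our identity \eqref{unbiased} is an elementary instance of such unbiasedness, applied to the proxy. Their model excludes interference of unbounded range. To our knowledge, the only earlier proof of the full theorem is Leung's, with which we compare ours in \S\ref{sprior}.

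The other ingredients are classical. Counting dependent pairs is a standard way to bound a variance and is one step of Leung's proof. Telescoping over local approximations is familiar from the theory of near-epoch dependence \citep{mcleish1975}. Our normal approximation is the characteristic function version of the method of \citet{stein1972}, as in \citet{tikhomirov1980} and \citet{bolthausen1982}. Moving a crowded medoid to a poorly served location is an idea of \citet{cao2022}, also used by Leung. Our change is to compare the covering radius directly with the separation between medoids, which removes his case analysis.

Sections \ref{smodel} and \ref{sests} introduce the model, the estimator, and the proxy. The limit theorems are stated in \S\ref{sasymp}, and \S\ref{sconclude} concludes. All proofs are in the appendix.

We write $a\precsim b$, or $b\succsim a$, if $a\le Kb$ for a constant $K$ that does not depend on $n$, on the unit, cluster, or radius in question, or on the realized assignment. We write $a\sim b$ if $a\precsim b\precsim a$, and $a_n\prec b_n$ if $a_n/b_n\to0$. For a random variable $X$, let $\norm{X}=\E[X^2]^{1/2}$ and $\sd X=\norm{X-\E[X]}$. For a family indexed by the $n$ units, $\av{X}=n^{-1}\sum_iX_i$ is its average. Products inside $\av{\cdot}$ are taken unit by unit.

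%----------------------------------------------------------------------
\section{Setup}\label{smodel}
%----------------------------------------------------------------------

The model is that of \citet{leung2025}, and our assumptions are numbered as his are. The population $\N_n$ consists of $n$ points of a metric space with metric $\rho$. Each unit $i$ has a non-random potential outcome $Y_i(\bm z)$ for every treatment vector $\bm z\in\{0,1\}^n$. The experiment draws a random vector $\bm D$ and reveals $Y_i=Y_i(\bm D)$.

\begin{assump}[Bounded Outcomes]\label{abound}
  There is a constant $B$ with $\abs{Y_i(\bm z)}\le B$ for all $n$, $i$, and $\bm z$.
\end{assump}

\subsection{Spatial Interference}

Let $\N(i,s)=\{j\in\N_n\colon\rho(i,j)\le s\}$.

\begin{assump}[Metric Space]\label{aspace}
  For some constants $C,d>0$ and densities $\xi_n$ with $1\precsim\xi_n\prec n$,
  \begin{equation*}
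    \min\{C^{-1}\xi_ns^d,\,n\}\le\abs{\N(i,s)}\le\max\{C\xi_ns^d,\,1\}
    \quad\text{for all } n,\ i,\text{ and } s>0.
  \end{equation*}
\end{assump}

\noindent This is part (a) of Leung's assumption. We omit his part (b), which requires $d\ge1$ and bounds the sizes of the shells $\N(i,s+1)\setminus\N(i,s)$.

\begin{assump}[Interference]\label{aani}
  For some constants $c_0,\gamma>0$ and all $n$, $i$, and $s\ge0$, any two vectors $\bm z,\bm z'$ that agree on $\N(i,s)$ satisfy
  \begin{equation*}
    \abs{Y_i(\bm z)-Y_i(\bm z')}\le\psi(s)\equiv c_0\min\{s^{-\gamma},1\}.
  \end{equation*}
\end{assump}

\noindent Here $\psi(0)=c_0$. Leung assumes in addition that $\gamma>d$.

\subsection{Design}

The population is partitioned into $k=k_n$ nonempty clusters $C_1,\dots,C_k$, and unit $i$ lies in $C_{c(i)}$.

\begin{assump}[Assignment Mechanism]\label{aCRT}
  Fix $q\in(0,1)$ and $p_0,p_1\in[0,1]$. The arms $W_1,\dots,W_k$ of the clusters are independent Bernoulli$(q)$ variables. Given the arms, the treatments $D_i$ are independent, and $D_i$ is Bernoulli$(p_t)$ when $W_{c(i)}=t$.
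\end{assump}

\noindent In particular, the $k$ {\em blocks} $(W_j,\bm D_{C_j})$ are independent. The natural length scale of a cluster is
\begin{equation*}
  h_n=\big(n/(k_n\xi_n)\big)^{1/d}.
\end{equation*}

\begin{assump}[Spatial Clusters]\label{aclus}
  For some $L_n\sim U_n\sim h_n$, every cluster $C_j$ has a centroid $m_j\in C_j$ with $\N(m_j,L_n)\subseteq C_j\subseteq\N(m_j,U_n)$.
\end{assump}

One way to obtain such clusters is $k$-medoids. This algorithm stops at a set $\M$ of $k$ units, the medoids, whose cost $\sum_i\min_{m\in\M}\rho(i,m)$ cannot be lowered by swapping one medoid for another unit. Each unit then joins a nearest medoid, with ties broken arbitrarily.

\begin{theorem}[$k$-Medoids]\label{tkmed}
  Under Assumption \ref{aspace}, for any $1\le k_n\le n$, the clusters produced by $k_n$-medoids satisfy Assumption \ref{aclus} with the medoids as centroids.
\end{theorem}

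\subsection{Causal Estimands}

Let $\E^*_p$ denote expectation when all $n$ treatments are independent Bernoulli$(p)$ variables. Fix $d_0,d_1\in\{0,1,\emptyset\}$. Write $Y_i(d_t,\bm D_{-i})$ for the outcome when $i$'s own treatment is set to $d_t$, where $d_t=\emptyset$ means that it is left unchanged. The estimand is
\begin{equation*}
  \theta^*=\mu_1^*-\mu_0^*,\qquad
  \mu_t^*=\frac1n\sum_{i\in\N_n}\E^*_{p_t}[Y_i(d_t,\bm D_{-i})].
\end{equation*}
This family contains Leung's versions of the indirect, total, and overall effects of \citet{hudgens2008}. The direct effect takes both means from the same arm. Our proofs never use that the two arms differ, so they cover it as well.

%----------------------------------------------------------------------
\section{Estimators}\label{sests}
%----------------------------------------------------------------------

Let $R_j=\max_{i\in C_j}\rho(i,m_j)$, and let $r_n$ be half the median of $R_1,\dots,R_k$. For even $k$, the median is the mean of the two middle values. Note that $r_n\le U_n$.

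Let $T_{ti}$ indicate that every cluster meeting $\N(i,r_n)$ is in arm $t$ and, unless $d_t=\emptyset$, that $D_i=d_t$. Put $p_{ti}=\E[T_{ti}]$, which is positive under Assumption \ref{aoverlap} below, and $w_{ti}=T_{ti}/p_{ti}$. Leung's estimator is
\begin{equation*}
  \hat\theta=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_t=\frac{\av{w_tY}}{\av{w_t}}.
\end{equation*}
We set $\hat\mu_t=0$ if no unit is retained in arm $t$. Thus $\abs{\hat\mu_t}\le B$ and $\hat\mu_t\av{w_t}=\av{w_tY}$ for every assignment.

\subsection{Existing Approaches}\label{sprior}

\citet{leung2025} bounds the weights using packing and covering numbers, passes to the Horvitz--Thompson estimator, and bounds its bias and variance separately. Most of the work is in the variance, since any two outcomes may be correlated. He approximates the summands by conditional expectations at radii that depend on the pair, and derives different covariance bounds for near, intermediate, and distant pairs. The last two kinds are summed over shells of unit width. That summation is where the boundary condition, $\gamma>d$, and $k_n\precsim n/\xi_n$ enter. Of these covariance calculations, our proof keeps only the count of near pairs.

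\subsection{Our Approach}\label{sours}

Call a family $(X_i)_{i\in\N_n}$ {\em $s$-local} if each $X_i$ is a function of $(D_j,W_{c(j)})_{j\in\N(i,s)}$. The weights $w_t$ are $r_n$-local, but the outcomes need not be.

Fix $t$, and let $\bm D'$ be a vector of independent Bernoulli$(p_t)$ variables, independent of the experiment. Define the {\em proxy} at radius $s$ by
\begin{equation}
  Y_{ti}^s=\E\big[Y_i\big(\bm D_{\N(i,s)},\bm D'_{\N_n\setminus\N(i,s)}\big)\,\big|\,\bm D\big]. \label{proxy}
\end{equation}
This family is $s$-local. Since $Y_{ti}^s$ averages $Y_i(\cdot)$ over vectors that agree with $\bm D$ on $\N(i,s)$, Assumptions \ref{abound} and \ref{aani} give, for every assignment,
\begin{equation}
  \abs{Y_{ti}^s}\le B\quad\text{and}\quad\abs{Y_i-Y_{ti}^s}\le\psi(s). \label{close}
\end{equation}
Because $\hat\mu_t\av{w_t}=\av{w_tY}$, the estimation error is exactly
\begin{equation}
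  \hat\mu_t-\mu_t^*
  =\av{w_t(Y-Y_t^{r_n})}
  +\big(\av{w_tY_t^{r_n}}-\mu_t^*\big)
  +\hat\mu_t\big(1-\av{w_t}\big). \label{key}
\end{equation}
The first term is controlled by \eqref{close}, however its summands are correlated. The expressions in parentheses in the other two terms will turn out to be centered averages of local variables.

%----------------------------------------------------------------------
\section{Asymptotic Theory}\label{sasymp}
%----------------------------------------------------------------------

\begin{assump}[Overlap]\label{aoverlap}
  For $t\in\{0,1\}$, we have $p_t>0$ if $d_t=1$, and $p_t<1$ if $d_t=0$.
\end{assump}

\begin{theorem}[Rate]\label{trate}
  Under Assumptions \ref{abound}--\ref{aoverlap},
  \begin{equation*}
    \norm{\hat\theta-\theta^*}\precsim\min\{r_n^{-\gamma},1\}+k_n^{-1/2}
    \precsim(k_n\xi_n/n)^{\gamma/d}+k_n^{-1/2}.
  \end{equation*}
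  Moreover, $r_n^{-\gamma}\sim(k_n\xi_n/n)^{\gamma/d}$ over all $n$ with $r_n>0$.
\end{theorem}

\noindent By Markov's inequality, this implies Theorem 2 of \citet{leung2025}, which states the bound in probability. The proviso $r_n>0$ is implicit there, since otherwise $r_n^{-\gamma}$ is infinite. It fails only when most clusters are single units, and the displayed bounds hold even then.

Theorems \ref{tkmed} and \ref{trate} also give Leung's design rule for every $\gamma>0$. With $k_n\sim(n/\xi_n)^{2\gamma/(2\gamma+d)}$ medoid clusters, the root mean squared error is at most of order $(n/\xi_n)^{-\gamma/(2\gamma+d)}$.

To describe the fluctuations of $\hat\theta$, let $\mu_t=\E[\av{w_tY}]=n^{-1}\sum_i\E[Y_i\mid T_{ti}=1]$ and
\begin{equation*}
  \bar\theta=\mu_1-\mu_0,\qquad
  Z_i=w_{1i}(Y_i-\mu_1)-w_{0i}(Y_i-\mu_0),\qquad
  \sigma_n^2=k_n\var\av{Z}.
\end{equation*}

\begin{theorem}[Variance and CLT]\label{tclt}
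  Let Assumptions \ref{abound}--\ref{aoverlap} hold.
  \begin{enumerate}
    \item[(a)] If $\gamma>d/2$ and $k_n\precsim n/\xi_n$, then $\norm{\hat\theta-\bar\theta}\precsim k_n^{-1/2}$ and $\sigma_n^2\precsim1$.
    \item[(b)] If $\gamma>d/2$, $1\prec k_n\prec n/\xi_n$, and $\liminf_n\sigma_n^2>0$, then
    \begin{equation*}
      \sigma_n^{-1}\sqrt{k_n}\,(\hat\theta-\bar\theta)\dlimarrow N(0,1).
    \end{equation*}
    \item[(c)] For any $\gamma>0$, if $1\prec k_n\prec(n/\xi_n)^{2\gamma/(2\gamma+d)}$ and $\liminf_n\sigma_n^2>0$, then
    \begin{equation*}
      \sigma_n^{-1}\sqrt{k_n}\,(\hat\theta-\theta^*)\dlimarrow N(0,1).
    \end{equation*}
  \end{enumerate}
\end{theorem}

\noindent Part (a) recovers the conclusion of Leung's covariance calculation, that the variance is at most of order $1/k_n$ even when the bias dominates. Parts (b) and (c) contain his Theorem 4. The next example shows that the threshold in (b) cannot be lowered when $d=1$. We make no claim about the borderline case $\gamma=d/2$.

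\begin{example}[Slow decay]
  This uses a focal unit, as in the lower bound of \citet{faridani2026linear}. Let $\N_n=\{1,\dots,n\}\subset\mathbb R$, so that $d=\xi_n=1$, and let $\gamma<1/2$. Use $k_n=\lceil n^{2\gamma}\rceil$ intervals whose sizes differ by at most one. Take $p_1=1$, $p_0=0$, $d_1=d_0=\emptyset$, and $Y_i(\bm z)=n^{-\gamma}z_1z_i$. Assumptions \ref{abound}--\ref{aoverlap} hold, and $1\prec k_n\prec n$.

  Here $\av{Z}=\av{w_1}(n^{-\gamma}D_1-\mu_1)$ with $0\le\mu_1\le n^{-\gamma}$. By Lemmas \ref{lgeom} and \ref{llocal}, $\norm{\av{w_1}-1}\to0$, so $\sigma_n^2\to q(1-q)>0$. But $\hat\theta$ takes only the values $0$ and $n^{-\gamma}$, so no centering and scaling makes it asymptotically standard normal.
\end{example}

%----------------------------------------------------------------------
\section{Conclusion}\label{sconclude}
%----------------------------------------------------------------------

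Under Assumptions \ref{abound}--\ref{aoverlap}, each term in Leung's rate has a direct explanation. Redrawing distant treatments from the counterfactual design moves each outcome by at most a multiple of $r_n^{-\gamma}$ and makes the weighted average exactly unbiased. After this change, each summand is independent of all but a fraction of order $1/k_n$ of the others, which gives the term $k_n^{-1/2}$. We need a comparison between $\gamma$ and the dimension only to control fluctuations on a scale finer than the bias bound.

%----------------------------------------------------------------------
\bigskip
\part*{Supplementary Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{SA.\arabic{section}}
\renewcommand{\theHsection}{SA.\arabic{section}}
\numberwithin{equation}{section}

Throughout, we drop the subscript $n$ from $k_n$, $h_n$, $r_n$, $\xi_n$, $L_n$, and $U_n$. Recall that $\xi h^d=n/k$, so $h^{-\gamma}=(k\xi/n)^{\gamma/d}$.

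\section{Auxiliary Lemmas}

\begin{seclemma}[Geometry]\label{lgeom}
  Under Assumptions \ref{aspace} and \ref{aCRT}--\ref{aoverlap},
  \begin{enumerate}
    \item[(a)] $\abs{\N(i,s)}\precsim(1+s/h)^d\,n/k$ for all $s\ge0$, and $\abs{C_j}\succsim n/k$;
    \item[(b)] $w_{ti}\precsim1$;
    \item[(c)] $r\sim h$ whenever $r>0$, and $\min\{r^{-\gamma},1\}\precsim h^{-\gamma}$ in all cases.
  \end{enumerate}
\end{seclemma}

\begin{seclemma}[Local Averages]\label{llocal}
  Under Assumptions \ref{aspace} and \ref{aCRT}--\ref{aoverlap}, let $(X_i)$ be $s$-local with $\abs{X_i}\le b$ for all $i$. Then each $X_i$ is independent of the family $\{X_j\colon\rho(i,j)>2s+2U\}$, and
  \begin{equation*}
    \sd\av{X}\precsim b\,(1+s/h)^{d/2}\,k^{-1/2},
  \end{equation*}
  with a constant that does not depend on $b$, $s$, or the family.
\end{seclemma}

\section{Proofs}

\subsection{Theorem \ref{tkmed}}

By Assumption \ref{aspace}, we may take $L=U=C^{1/d}h$ if $k=1$, and $L=U=C^{-1/d}h$ if $k=n$. Let $1<k<n$. Let $o$ be a unit farthest from $\M$, at distance $R>0$, and let $\delta$ be the least distance between two medoids. Then
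\begin{equation}
  \N(m_j,\delta/3)\subseteq C_j\subseteq\N(m_j,R)\quad\text{for all } j. \label{sandwich}
\end{equation}
The ball $\N(o,R)$ contains at least two units, so $C\xi R^d\ge2$, and hence $\abs{C_j}\le C\xi R^d$ for all $j$. Also, any ball of radius $s$ other than $\N_n$ itself has at least $C^{-1}\xi s^d$ units.

Delete one medoid of a closest pair. Its units can use the other, so the cost rises by at most $C\xi R^d\delta$. Now add $o$ as a medoid. Every unit of $\N(o,R/4)$ was at least $3R/4$ from all medoids, so the cost falls by at least $C^{-1}\xi(R/4)^dR/2$. No swap lowers the cost, so $R\precsim\delta$.

Summing cardinalities in \eqref{sandwich} gives $kC^{-1}\xi(\delta/3)^d\le n\le kC\xi R^d$. Therefore $\delta\precsim h\precsim R\precsim\delta$, and we may take $L=\delta/3$ and $U=R$. \qed

\subsection{Theorem \ref{trate}}

Given $T_{ti}=1$, all clusters meeting $\N(i,r)$ are in arm $t$. The spliced vector in \eqref{proxy} with $s=r$ then has independent Bernoulli$(p_t)$ entries, except that entry $i$ equals $d_t$ when $d_t\neq\emptyset$. Hence
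\begin{equation}
  \E[w_{ti}Y_{ti}^r]=\E[Y_{ti}^r\mid T_{ti}=1]=\E^*_{p_t}[Y_i(d_t,\bm D_{-i})]. \label{unbiased}
\end{equation}
So $\av{w_tY_t^r}$ has mean $\mu_t^*$, while $\av{w_t}$ has mean $1$. By Lemma \ref{lgeom}(b) and \eqref{close}, both are averages of uniformly bounded $r$-local families. Since $r\precsim h$, Lemma \ref{llocal} bounds their standard deviations by a multiple of $k^{-1/2}$. Taking norms in \eqref{key},
\begin{equation}
  \norm{\hat\mu_t-\mu_t^*}\le\psi(r)\norm{\av{w_t}}+\sd\av{w_tY_t^r}+B\sd\av{w_t}\precsim\psi(r)+k^{-1/2}. \label{onearm}
\end{equation}
Adding over $t$ gives the first bound. The other claims are Lemma \ref{lgeom}(c). \qed

\subsection{Theorem \ref{tclt}}

The upper bounds on $k$ in (a), (b), and (c) say respectively that $h\succsim1$, that $h\to\infty$, and that $\sqrt k\,h^{-\gamma}\to0$. The last also forces $h\to\infty$.

\bigskip
\noindent{\bf Step 1.} We linearize. By \eqref{unbiased}, \eqref{close}, and Lemma \ref{lgeom}(c),
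\begin{equation}
  \abs{\mu_t-\mu_t^*}=\big|\E[\av{w_t(Y-Y_t^r)}]\big|\le\psi(r)\precsim h^{-\gamma}. \label{bias}
\end{equation}
In case (c) we may therefore replace $\theta^*$ by $\bar\theta$. Next, $\av{w_t(Y-\mu_t)}=(\hat\mu_t-\mu_t)\av{w_t}$, so
\begin{equation*}
  \hat\theta-\bar\theta=\av{Z}+e_1-e_0,\qquad e_t=(\hat\mu_t-\mu_t)(1-\av{w_t}).
\end{equation*}
We have $\E[\av{Z}]=0$ and $\norm{e_t}\le2B\sd\av{w_t}\precsim k^{-1/2}$. By the Cauchy--Schwarz inequality, \eqref{onearm}, and \eqref{bias}, we also have $\sqrt k\,\E\abs{e_t}\precsim h^{-\gamma}+k^{-1/2}$, which tends to zero in cases (b) and (c). It remains to study $\av{Z}$.

\bigskip
\noindent{\bf Step 2.} We localize. For $s\ge U$, let
\begin{equation*}
  Z_i^s=w_{1i}(Y_{1i}^s-\mu_1)-w_{0i}(Y_{0i}^s-\mu_0).
\end{equation*}
This family is $s$-local and uniformly bounded, and $\abs{Z_i-Z_i^s}\precsim s^{-\gamma}$ by \eqref{close}. It equals $(Z_i)$ once $s$ exceeds the diameter of $\N_n$. With $s_\ell=2^\ell U$, the difference $Z^{s_{\ell+1}}-Z^{s_\ell}$ is $s_{\ell+1}$-local and bounded by a multiple of $(2^\ell h)^{-\gamma}$. If $\gamma>d/2$, Lemma \ref{llocal} gives
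\begin{equation}
  \sd\av{Z-Z^U}\le\sum_{\ell\ge0}\sd\av{Z^{s_{\ell+1}}-Z^{s_\ell}}
  \precsim\frac{h^{-\gamma}}{\sqrt k}\sum_{\ell\ge0}2^{\ell(d/2-\gamma)}
  \precsim\frac{h^{-\gamma}}{\sqrt k}. \label{dyadic}
\end{equation}
The same lemma gives $\sd\av{Z^U}\precsim k^{-1/2}$. Together with step 1, this proves (a).

In the remaining cases, $\sqrt k\,\sd\av{Z-Z^U}\to0$. This follows from \eqref{dyadic} in case (b), and directly from $\abs{Z_i-Z_i^U}\precsim h^{-\gamma}$ in case (c). For large $n$, put
\begin{equation*}
  X_i=(Z_i^U-\E[Z_i^U])/\sigma_n,\qquad S=\sqrt k\,\av{X}.
\end{equation*}
The $X_i$ are centered, uniformly bounded, and $U$-local. Moreover $\norm{S-\sigma_n^{-1}\sqrt k\,\av{Z}}\to0$, so $\E[S^2]\to1$. It suffices to show that $S\dlimarrow N(0,1)$.

\bigskip
\noindent{\bf Step 3.} Let
\begin{equation*}
  V_i=\frac{\sqrt k}{n}\sum_{j\in\N(i,4U)}X_j,\qquad Q=\sqrt k\,\av{XV}.
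\end{equation*}
By Lemma \ref{lgeom}(a), $\abs{V_i}\precsim k^{-1/2}$. By Lemma \ref{llocal}, $X_i$ is independent of $S-V_i$, so $\E[Q]=\E[S^2]\to1$. The family $(\sqrt k\,X_iV_i)$ is uniformly bounded and $5U$-local, so $\sd Q\precsim k^{-1/2}$ by the same lemma. Thus $\E\abs{Q-1}\to0$.

Let $\varphi(u)=\E[e^{\iota uS}]$, where $\iota^2=-1$. Independence gives $\E[X_ie^{\iota u(S-V_i)}]=0$. Using $\abs{1-e^{-\iota x}-\iota x}\le x^2/2$,
\begin{equation*}
  \varphi'(u)=\iota\frac{\sqrt k}{n}\sum_{i\in\N_n}\E\big[X_ie^{\iota uS}(1-e^{-\iota uV_i})\big]
  =-u\,\E[Qe^{\iota uS}]+O(u^2k^{-1/2}).
\end{equation*}
Hence $\abs{\varphi'(u)+u\varphi(u)}\precsim\abs{u}\,\E\abs{Q-1}+u^2k^{-1/2}$. The derivative of $e^{u^2/2}\varphi(u)$ therefore tends to zero uniformly on bounded intervals. Since $\varphi(0)=1$, we obtain $\varphi(u)\to e^{-u^2/2}$ for every $u$, and L\'evy's continuity theorem completes the proof. \qed

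\subsection{Lemma \ref{lgeom}}

(a) Substitute $\xi=h^{-d}n/k$ in Assumption \ref{aspace}, and use $1\le n/k\le n$ and $C_j\supseteq\N(m_j,L)$.

(b) Clusters have diameter at most $2U$, so those meeting $\N(i,r)$ are disjoint subsets of $\N(i,3U)$. By (a), their number $\phi_i$ is uniformly bounded. Now $p_{ti}$ is at least $\min\{q,1-q\}^{\phi_i}$ times $p_t$, $1-p_t$, or $1$, according as $d_t$ is $1$, $0$, or $\emptyset$. So $p_{ti}\succsim1$ by Assumption \ref{aoverlap}.

(c) If $R_j>0$, then $\abs{C_j}\ge2$, so $n/k\precsim\abs{C_j}\le C\xi R_j^d$ and $R_j\succsim h$. A positive $r$ is at least a quarter of some positive $R_j$ and at most $U$, so $r\sim h$. If $r=0$, some cluster is a single unit. Then $n/k\precsim1$ by (a), so $h\precsim1$ and $1\precsim h^{-\gamma}$. \qed

\subsection{Lemma \ref{llocal}}

Each $X_i$ is a function of the blocks of the clusters meeting $\N(i,s)$. If $\rho(i,j)>2s+2U$, none of these clusters meets $\N(j,s)$. The blocks are independent, which proves the first claim. Every remaining covariance is at most $b^2$, so by Lemma \ref{lgeom}(a),
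\begin{equation*}
  \var\av{X}\le\frac{b^2}{n}\max_i\abs{\N(i,2s+2U)}\precsim\frac{b^2(1+s/h)^d}{k}.
\end{equation*}
Taking square roots gives the second claim. \qed

\end{document}
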